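# Local exponential convergence and critical surfaces of direct monocular tracking and mapping

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct methods recover camera motion and scene shape from image intensities, without matching features. This paper analyses a direct observer that estimates the pose of a calibrated monocular camera together with a dense map of an unknown smooth surface, with no velocity measurement. The scene is static and Lambertian, the images are noise-free, visibility is given, and only points with nonzero brightness gradient are mapped. When each view is nondegenerate and the tracking gain is large, the observer converges locally and exponentially, up to a similarity, if and only if a rigidity condition holds persistently. This condition is then resolved geometrically. For a connected, fully visible surface with generic texture, mapped at points seen with parallax, it fails exactly when the camera moves on a line and the surface is a plane, a cone of revolution with apex on that line, or a parallel cylinder over a circle or a logarithmic spiral. Sufficient conditions are also given for a limited field of view and occlusions.

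## 1 Introduction

The images of a static scene taken by a moving camera are linked by the fact that each surface point keeps its brightness. Direct visual odometry and mapping rest on this fact. Systems such as DTAM [13] and LSD-SLAM [5] align each new image with the current map, and then use the remaining intensity error to correct the map. Each half of this loop relies on the other being right.

For feature-based methods, the underlying geometry is well understood. Point correspondences determine shape and motion except in critical configurations, which lie on quadrics [8], [9]. An intensity carries less information, since it does not reveal motion along an *isophote*, a curve of constant brightness. In two views, a typical pixel supplies one equation and one unknown depth.

Horn and Weldon [10] recovered motion from brightness derivatives for pure or known rotation. Carlsson [4] gave texture conditions for uniqueness at one instant, using positivity of depth. Stein and Shashua [14] eliminated depth between three nearby views and noted that their method degenerates for collinear motion. Related constraints are known for the images of a space curve [6], [7].

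Observers with convergence proofs use additional information. Bouazza, van Goor, Mahony and Hamel [3] proved local convergence of a direct observer for a planar scene, under a span condition on the image gradients. Their work is the starting point of this paper. Zarrouati, Aldea and Rouchon [16] estimate dense depth when the camera motion is known. The observers in [15] and [2] use tracked points or their full optical flow, together with velocity or inertial measurements. The filter in [11] models the scene by finitely many planar patches. To the author's knowledge, convergence has not been proved when both the motion and a dense shape must be obtained from intensities alone, and the critical configurations of this problem have not been classified.

This paper addresses both questions for a smooth, noise-free model with given visibility. Theorem 1 shows that a continuous-time tracking and mapping loop, with nondegenerate views and large tracking gain, converges locally and exponentially exactly when the scene and motion are persistently rigid to first order. Theorem 2 and Proposition 2 determine when rigidity fails, for every continuous camera path and every surface with a rich texture. Richness is a finite span condition that holds generically and does not involve the motion. Apart from a lack of parallax, a connected surface can fail only under straight motion, and only if it belongs to one of four families.

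Four sections follow this introduction. Section 2 sets out the notation, the image model and the texture condition. Section 3 presents the observer and its stability analysis. Section 4 classifies the critical configurations and derives explicit convergence conditions, and Section 5 concludes.

## 2 Preliminary material

### 2.1 Notation

For $a,b,c\in\mathbb R^3$, write $a_\times b=a\times b$ and $\det(a,b,c)=a\cdot(b\times c)$. These products are extended bilinearly to $\mathbb C^3$. The letter $C$ denotes constants that do not depend on time.

### 2.2 Rigid motions and similarities

The Lie algebra $\mathfrak{sim}(3)$ of the similarity group consists of the vector fields
$$\sigma(x)=\lambda x+\eta(x),\qquad \eta(x)=\omega\times x+v .$$
The *rigid fields* $\eta$ form $\mathfrak{se}(3)$ and are identified with $(\omega,v)\in\mathbb R^6$. A vector is identified with a constant field. The time-one flow of $\sigma$ is the similarity $\exp\sigma$, whose rotation part is $R_\sigma=\exp(\omega_\times)$.

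### 2.3 Scenes and images

The scene is a smooth oriented embedded surface $\Sigma\subset\mathbb R^3$ with unit normal $\nu$ and smooth brightness $c:\Sigma\to\mathbb R$. Where $\nabla c\ne0$, the isophotes have unit tangent $\tau=\nu\times\nabla c/|\nabla c|$. The flow of $\tau$ is denoted $\varphi_\theta$.

The points to be mapped form a compact set $\mathcal X\subset\Sigma$ on which $\nabla c\neq0$. It carries a finite Borel measure $\mu$ with support $\mathcal X$, and may be a region or a finite set. The observer uses $x\in\mathcal X$ only as a label, such as a pixel of a reference image, with known intensity $c(x)$.

The camera has orientation $R(t)\in\mathbf{SO}(3)$ and position $p(t)$. Its image $I_t$ is a function of ray directions, extended to be homogeneous of degree zero. A given weight $w(t,x)\in[0,1]$ selects the points in use, and $x$ is called *visible* when $w(t,x)>0$.

**Assumption 1.**

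1. The pose is $C^1$ on $[0,\infty)$, and $p,\dot p,\dot R$ are bounded. The weight $w$ is Lipschitz and $\partial_tw$ is continuous.
2. One has $\nu(x)\cdot(x-p)\ne0$ on the closure $\mathcal V$ of $\{(x,p(t)):w(t,x)>0\}$.
3. For $(Q,p)$ near $\mathcal V$, let $f(Q,p)$ be the brightness at the point near $Q$ where the line through $p$ and $Q$ meets $\Sigma$. There is $\epsilon>0$ such that
$$I_t\big(R(t)^\top(Q-p(t))\big)=f(Q,p(t))\quad\text{whenever } w(t,x)>0,\ |Q-x|<\epsilon .$$

The second item excludes grazing views and makes $f$ smooth near the compact set $\mathcal V$. The third expresses brightness constancy around the visible points. Define
$$l=\nabla_Qf(x,p),\qquad b=(x\times l,\ l)\in\mathbb R^6,$$
so that $b\cdot\eta=l\cdot\eta(x)$ for rigid $\eta$. The vector $l$ is orthogonal to $x-p$ and has tangential part $\nabla c$. Hence
$$l\ \text{ is a nonzero multiple of }\ \tau(x)\times(x-p). \tag{1}$$
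Products containing $w$ are taken to be zero where $w=0$.

### 2.4 Rich textures

A *patch* is a nonempty open subset $S$ of $\Sigma$. Let $\mathcal Q$ be the 120-dimensional space of polynomials $q(x,\xi)$ on $\mathbb R^3\times\mathbb R^3$ that have degree at most three in $x$ and are homogeneous of degree two in $\xi$. Let $\mathrm{ev}(x,\xi)$ denote evaluation at $(x,\xi)$, as a functional on $\mathcal Q$. A set $Y\subset S\cap\{\nabla c\ne0\}$ is *rich in $S$* if
$$\mathrm{Span}\{\mathrm{ev}(x,\tau(x)) : x\in Y\}=\mathrm{Span}\{\mathrm{ev}(x,\xi): x\in S,\ \xi\in T_xS\}. \tag{2}$$

Thus any $q\in\mathcal Q$ that vanishes on the isophote directions of $Y$ vanishes on all tangent directions of $S$. Taking $q=(W(x)\cdot\xi)(a\cdot\xi)$ for all $a\in\mathbb R^3$ gives, for every polynomial vector field $W$ of degree at most three,
$$W\cdot\tau=0\text{ on }Y\quad\Longrightarrow\quad W\text{ is normal to }S. \tag{3}$$
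The brightness is called *generic* if $S\cap\{\nabla c\neq0\}$ is rich in $S$ for every patch $S$.

**Proposition 1.** *For each patch $S$, an open dense set of $c\in C^\infty(\Sigma)$ admits a set of at most 120 points that is rich in $S$. The generic brightness functions form a residual subset of $C^\infty(\Sigma)$.*

*Proof.* Choose a basis $\mathrm{ev}(x_i,\xi_i)$, $i\le N\le120$, of the right side of (2). After a small perturbation, the $x_i$ are distinct. The functionals $\mathrm{ev}(x_i,\nu\times\nabla c(x_i))$ form a basis unless a certain nonzero polynomial in $\nabla c(x_1),\dots,\nabla c(x_N)$ vanishes. These gradients can be varied independently, which proves the first claim. Apply Baire's theorem to a countable base of patches. The second claim follows, since every patch is a union of members of this base. ∎

## 3 Observer design

### 3.1 Tracking and mapping observer

Let $\mathcal B$ be the space of bounded Borel maps $\mathcal X\to\mathbb R^3$ with the supremum norm. The observer state is a pose $(\hat R,\hat p)$ and a map $\hat P\in\mathcal B$, whose true value is $\hat P(x)=x$. Define the predicted ray, the intensity error and the gradient terms by
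$$\hat y=\hat R^\top(\hat P-\hat p),\quad \tilde I=I_t(\hat y)-c,\quad \hat l=\hat R\,\nabla I_t(\hat y),\quad \hat b=(\hat P\times\hat l,\ \hat l).$$
With gains $k,\kappa>0$, the observer is
$$\begin{gathered}
\dot{\hat R}=(\Delta_\omega)_\times\hat R,\qquad \dot{\hat p}=\Delta_\omega\times\hat p+\Delta_v,\qquad \dot{\hat P}=-\kappa\,w^2\tilde I\,\hat l,\\
\Delta=(\Delta_\omega,\Delta_v)=\Big(\int w^2\,\hat b\hat b^\top d\mu\Big)^{-1}\int w^2\,\hat b\,\big((\partial_tI_t)(\hat y)+k\tilde I\big)\,d\mu .
\end{gathered}\tag{4}$$
The map descends the cost $\frac12\int w^2\tilde I^2d\mu$ with no regularisation. The pose follows a Gauss–Newton correction, with the temporal image derivative in place of a velocity measurement. The work per step is linear in the number of points.

Let $e=\int w^2\tilde I\,\hat b\,d\mu$. The limiting case $k=\infty$ means that the pose is the nearby solution of $e=0$. Each image is then aligned with the map to convergence, and no temporal derivative is used.

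The analogue of the span condition of [3] is as follows. It will be deduced from richness in Section 4.3.

**Assumption 2.** The matrix $G(t)=\int w^2\,bb^\top d\mu$ is uniformly positive definite.

For small $\sigma\in\mathfrak{sim}(3)$ and small bounded Borel $\theta:\mathcal X\to\mathbb R$, consider
$$\hat P(x)=(\exp\sigma)\big(\varphi_{\theta(x)}(x)\big),\qquad \hat R=R_\sigma R,\qquad \hat p=(\exp\sigma)(p). \tag{5}$$
These are the *exact reconstructions*: every map point lies on one similar copy of the scene, at a place with the correct brightness. Along any trajectory whose pose has velocity $\Delta$,
$$\dot{\tilde I}=(\partial_tI_t)(\hat y)-\hat b\cdot\Delta+\hat l\cdot\dot{\hat P}. \tag{6}$$
For (5), $\tilde I$ vanishes at all visible points, so (6) shows that (5) solves (4).

The observer is *locally exponentially convergent* if there are $\epsilon_0,C,a>0$ with the following property. For any solution that starts at any time $t_0$ at distance $d\le\epsilon_0$ from the true state, there is an exact reconstruction with $|\sigma|+\|\theta\|_\infty\le Cd$ whose distance from that solution is at most $Cd\exp(-a(t-t_0))$.

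### 3.2 Rigidity

A *$T$-window* is a uniform limit on $[0,T]$ of a sequence of time shifts of $(p,w)$. The shifts themselves are included. The $T$-windows form a compact set by the Arzelà–Ascoli theorem, and they inherit Assumption 2. If $(p,w)$ is periodic, the shifts are the only windows.

A *flex* of a window consists of $\delta\in\mathcal B$ and rigid fields $\zeta_t$ such that
$$l(x,p(t))\cdot\big(\delta(x)-\zeta_t(x)\big)=0\quad\text{whenever } w(t,x)>0. \tag{7}$$
It perturbs the map and the poses without changing any intensity to first order. For $\sigma=\lambda x+\eta$, the pair $\delta=\sigma+\theta\tau$, $\zeta_t=\eta+\lambda p(t)$ is a flex by (1). Let $\mathcal T\subset\mathcal B$ be the space of all such $\delta$. A window is *rigid* if every flex has $\delta\in\mathcal T$.

A point $x$ has *parallax* in a window if the vectors (1), at the times when $x$ is visible, span $\tau(x)^\perp$. Equivalently, no plane through the tangent line of its isophote contains all the positions from which $x$ is seen.

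**Lemma 1.** *Under Assumptions 1 and 2, there is a topological direct sum $\mathcal B=\mathcal T\oplus\mathcal N$, where*
$$\mathcal N=\Big\{n\in\mathcal B:\ n\cdot\tau=0,\ \int n\cdot\sigma\,d\mu=0\ \text{ for all }\sigma\in\mathfrak{sim}(3)\Big\},$$
*and each element of $\mathcal T$ determines $(\sigma,\theta)$. A window is rigid if and only if every point has parallax and every flex has the form $\zeta_t=\eta+\lambda p(t)$.*

*Proof.* Suppose that $\sigma=\lambda x+\eta$ satisfies $l\cdot\sigma=0$ at all points visible at time $t$. Then $\eta+\lambda p(t)\in\ker G(t)$, so $\sigma=\lambda(x-p(t))$. If this field is also tangent to $\Sigma$ at one visible point, it is zero.

In particular, no nonzero $\sigma$ is parallel to $\tau$ throughout $\mathcal X$. By continuity, the components of the fields $\sigma$ orthogonal to $\tau$ form a seven-dimensional subspace of $L^2(\mu)$. Projection onto this subspace gives the direct sum.

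By Assumption 2, $\delta$ determines $\zeta_t$ in (7). The flexes of a rigid window therefore have the stated form. If some $x_0$ lacks parallax, there is a flex with $\zeta_t=0$ and with $\delta$ supported at $x_0$, nonzero and orthogonal to $\tau$. At least six points are visible at each time, so the first paragraph shows that $\delta\notin\mathcal T$.

Conversely, let $\zeta_t=\eta+\lambda p(t)$. Then $\delta-\lambda x-\eta$ is orthogonal to all the vectors (1), and parallax makes it parallel to $\tau$. ∎

Eliminating the pose from the linearised error leads to the operators
$$Z_t\delta=G^{-1}\int w^2\,b\,(l\cdot\delta)\,d\mu,\qquad \mathcal R_t\delta=w\,(l\cdot\delta-b\cdot Z_t\delta).$$
Here $\mathcal R_t\delta$ is the orthogonal projection of $w\,l\cdot\delta$ in $L^2(\mu)$ away from the six components of $wb$. Hence $\mathcal R_t$ vanishes on $\mathcal T$, and $\mathcal R_t^*\mathcal R_t\delta=wl\,\mathcal R_t\delta$ belongs to $\mathcal N$.

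**Lemma 2.** *Under Assumptions 1 and 2, suppose that all $T$-windows are rigid. Then there is $\alpha>0$ such that, for all $t\geq 0$, $x\in\mathcal X$, $\xi\perp\tau(x)$ and $n\in\mathcal N$,*
$$\int_t^{t+T}w^2(l\cdot\xi)^2ds\ge\alpha|\xi|^2,\qquad \int_t^{t+T}\|\mathcal R_sn\|_2^2\,ds\ge\alpha\|n\|_2^2. \tag{8}$$

*Proof.* The function $wl$, in the supremum norm, and the operators $\mathcal R_s$, in the operator norm, depend continuously on the window. By compactness, it suffices to treat one window.

The matrix $M(x)=\int_0^Tw^2\,ll^\top ds$ is continuous in $x$, and is positive definite on $\tau(x)^\perp$ by Lemma 1. This gives the first bound. On the $L^2$ closure of $\mathcal N$, set
$$J(n)=\int_0^T\|\mathcal R_sn\|_2^2\,ds=\int n\cdot Mn\,d\mu-\int_0^T Z_sn\cdot G\,Z_sn\,ds .$$
If $J(n)=0$, then $Mn=\int_0^Tw^2\,l\,(b\cdot Z_sn)\,ds$ almost everywhere, so $n$ has a continuous representative. Since $\mu$ has full support, $\mathcal R_sn$ then vanishes for every $s$ and $x$. Thus $(n,Z_sn)$ is a flex, and $n\in\mathcal T\cap\mathcal N=\{0\}$.

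Now suppose that $\|n_j\|_2=1$ and $J(n_j)\to0$. A subsequence converges weakly, and its limit is zero by weak lower semicontinuity of $J$. The last integral in $J(n_j)$ then tends to zero by dominated convergence. The integral containing $M$ stays bounded below by a positive constant, which is a contradiction. ∎

### 3.3 Stability analysis

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $\kappa>0$.*

*(a) If all $T$-windows are rigid for some $T$, then there is $k_0<\infty$ such that the observer (4) is locally exponentially convergent for every $k\in[k_0,\infty]$.*

*(b) If the observer is locally exponentially convergent for some $k\in(0,\infty]$, then all $T$-windows are rigid for some $T$.*

*Proof.* **Coordinates.** Write the estimated pose as the true pose composed on the left with $\exp\zeta$, where $\zeta\in\mathfrak{se}(3)$. At visible points,
$$\tilde I=f\big(\exp(-\zeta)(\hat P),\,p\big)-c .$$
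With $\hat P=x+\delta$, its linearisation is $l\cdot\delta-b\cdot\zeta$. Hence $\partial e/\partial\zeta=-G$ at the true state. By the inverse function theorem, $e$ can replace $\zeta$ as a coordinate, on a neighbourhood that does not depend on $t$.

By Lemma 1, every map near the true one can be written uniquely as the map in (5) plus a small $n\in\mathcal N$. Put $m=(\sigma,\theta)$ and $z=(n,e)$. Assumptions 1 and 2 bound the first two state derivatives of the coordinate changes and of the vector field, uniformly in $t$. The states with $z=0$ are the exact reconstructions, and they are equilibria in these coordinates. Therefore
$$\dot z=\mathcal A(t)z+O\big((\|m\|+\|z\|)\|z\|\big),\qquad \|\dot m\|\le C\|z\|. \tag{9}$$

**Linearisation.** From (4) and (6),
$$\dot e=-ke+\int\tilde I\,\Big(\frac{d}{dt}(w^2\hat b)-\kappa w^4|\hat l|^2\hat b\Big)d\mu .$$
To first order, $w\tilde I=\mathcal R_tn+w\,b\cdot G^{-1}e$. The system $\dot z=\mathcal A(t)z$ is thus
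$$\dot n=-\kappa\mathcal R_t^*\mathcal R_tn+F(t)e,\qquad
\dot e=-ke+\int g\,\big(\mathcal R_tn+w\,b\cdot G^{-1}e\big)\,d\mu , \tag{10}$$
where $g=2\dot wb+w\dot b-\kappa w^3|l|^2b$ and $F(t)e$ is the $\mathcal N$-component of $-\kappa w^2l\,(b\cdot G^{-1}e)$. Both $g$ and $F$ are bounded independently of $k$. For $k=\infty$, only the first equation remains, with $e=0$.

**Exact tracking.** Assume the hypothesis of (a), and first set $e=0$. The classical persistent excitation argument [1] applies in $L^2$. Let $\beta$ bound the operator norms of $\mathcal R_s$, and put $D^2=\int_t^{t+T}\|\mathcal R_sn(s)\|_2^2ds$. On this interval, $\|n(s)-n(t)\|_2\le\kappa\beta\sqrt T D$. With (8), this gives
$$\sqrt\alpha\,\|n(t)\|_2\le(1+\kappa\beta^2T)D,\qquad \|n(t+T)\|_2^2=\|n(t)\|_2^2-2\kappa D^2 .$$
So $\|n\|_2$ decays exponentially. At each point,
$$\dot n(x)=-\kappa w^2\,ll^\top n(x)+\kappa w^2\,l\,(b\cdot Z_tn).$$
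The same argument, using the first bound in (8), shows that the homogeneous part is exponentially stable on $\tau(x)^\perp$, uniformly in $x$. The forcing is at most $C\|n\|_2$. Hence $\|n(t)\|_\infty\le C\exp(-2a(t-t_0))\|n(t_0)\|_\infty$ for some $a>0$.

**Finite gain.** On an interval $[t_0,t_1]$, let $\bar n$ and $\bar e$ be the suprema of $\|n(t)\|_\infty$ and $|e(t)|$, each multiplied by $\exp(a(t-t_0))$. For $k>a$, variation of constants in (10) yields
$$\bar n\le C\|n(t_0)\|_\infty+C\bar e,\qquad \bar e\le|e(t_0)|+\frac{C}{k-a}(\bar n+\bar e),$$
with $C$ independent of $k$ and $t_1$. For large $k$, it follows that (10) is uniformly exponentially stable.

**Nonlinear system.** The remaining step is the Lyapunov–Malkin argument [12]. While $\|m\|+\|z\|$ is small, (9) and Gronwall's inequality give $\|z(t)\|\le C\|z(t_0)\|\exp(-a(t-t_0)/2)$. The total displacement of $m$ is then at most $C\|z(t_0)\|$. A solution that starts close enough to the true state therefore stays in this region. Along it, $z\to0$ and $m$ converges, both exponentially. This proves (a).

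**Necessity.** Differentiating the convergence estimate with respect to the initial state shows that (10) is uniformly exponentially stable. Choose $T$ so that its solutions lose at least half their norm over every interval of length $T$.

Suppose that some $T$-window has a flex $\delta\notin\mathcal T$, and let $n\neq0$ be its $\mathcal N$-component. Then $\mathcal R_sn=0$ on that window. On time intervals that approximate the window, $\sup|\mathcal R_sn|\to0$, so the constant $(n,0)$ solves (10) up to an error that tends to zero. The solutions starting at $(n,0)$ therefore end arbitrarily close to $(n,0)$, a contradiction. ∎

## 4 Critical configurations

### 4.1 Classification of flexes

Let $S$ be a patch and let $Y$ be rich in $S$. Let $K\subset\mathbb R^3$ be a set of camera positions that see $S$ *transversally*, meaning that
$$\nu(x)\cdot(x-p)\ne0\qquad\text{for all }x\in S,\ p\in K. \tag{11}$$
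In particular, no plane through a point of $K$ contains an open piece of $S$. By (1), the flex equation reads
$$\det\big(\tau(x),\,x-p,\,\delta(x)-\zeta_p(x)\big)=0\qquad\text{for all }p\in K. \tag{12}$$

The pair $(S,K)$ is *critical* if $K$ lies on a line $L$, with unit direction $u$, and one of the following holds.

- **(C1)** For some $a\in L$, the field $x-a$ is tangent to $S$, and so is some nonzero rigid field.
- **(C2)** For some $\sigma\in\mathfrak{sim}(3)\setminus\mathbb Ru$, the vector $u\times\sigma(x)$ is a multiple of $\nu(x)$ at every $x\in S$.

**Lemma 3.** *(a) If $a\in\mathbb C^3$ and $\eta$ is a nonzero complex rigid field, then $(x-a)\times\eta(x)\ne0$ on a dense subset of $S$.*

*(b) If $p\in K$ and $\eta\in\mathfrak{se}(3)$ satisfy $\det(\tau,x-p,\eta)=0$ on $Y$, then $\eta=0$.*

*Proof.* (a) Write $Q=x-a$ and $\eta=\omega\times Q+v$. A zero with $Q\neq0$ satisfies $(\rho I_3-\omega_\times)Q=v$ for some $\rho\in\mathbb C$. The values of $\rho$ at which this matrix is invertible give a rational curve or a point.

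If $\omega\ne0$, the matrix has rank two at each of the at most three other values, and each contributes at most a line. If $\omega=0$, then $v\neq0$ and $\rho=0$ contributes nothing. The zeros therefore lie on an algebraic curve, whose real points contain no piece of a surface.

(b) By (3), $(x-p)\times\eta$ is normal to $S$. It is also orthogonal to $x-p$, so it vanishes by (11). Now apply (a). ∎

**Theorem 2.** *Let $Y$ be rich in $S$, and let $K$ be a connected set with more than one point that satisfies (11).*

*(a) If $(S,K)$ is not critical, every solution of (12) on $Y$ has $\zeta_p=\eta+\lambda p$ for fixed $\eta\in\mathfrak{se}(3)$ and $\lambda\in\mathbb R$.*

*(b) If $(S,K)$ is critical, there is a family $\zeta_p$ not of this form for which (12) has a continuous solution $\delta$ on the set of points of $\overline S\cap\Sigma$ that have $\nabla c\ne0$ and parallax from $K$.*

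*Proof.* By Lemma 3(b), $\delta$ determines $\zeta_p$. Six suitable points of $Y$ determine it at a given $p$ and at all nearby positions, so $\zeta_p$ is continuous in $p$.

**Case 1: $K$ is not contained in a line.** The first step recovers the epipolar constraint of point correspondences from the intensities. Take non-collinear $p_1,p_2,p_3\in K$, and put $Q_i=x-p_i$, $\zeta_i=\zeta_{p_i}$ and $D=\det(Q_1,Q_2,Q_3)$. Define $t_1=\det(\xi,Q_2,Q_3)$, and define $t_2,t_3$ cyclically. Then $\sum t_iQ_i=D\xi$. The polynomial
$$q(x,\xi)=\sum_{i=1}^3t_i\,\det(\xi,Q_i,\zeta_i(x))$$
is a linearised form of the trifocal constraint used in [14]. It lies in $\mathcal Q$, because each $t_i$ is affine in $x$. On $Y$, equation (12) gives $q(x,\tau)=D\det(\tau,\tau,\delta)=0$. By richness, $q(x,\cdot)$ vanishes on $T_xS$ for every $x\in S$, and so
$$q(x,\xi)=(\nu\cdot\xi)(\gamma\cdot\xi)$$
for some vector $\gamma=\gamma(x)$.

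Substitution shows that $q(x,Q_i)=0$. By (11), $\gamma\cdot Q_i=0$ for each $i$, so $\gamma=0$ wherever $D\ne0$. This is a dense subset of $S$, since $D=0$ is the plane of the three positions. Evaluating $q$ at $\xi=Q_1+Q_2$ now gives
$$h_{12}(x):=\det\big(x-p_1,\ x-p_2,\ (\zeta_2-\zeta_1)(x)\big)=0\quad\text{on }S. \tag{13}$$
This holds for every pair of distinct positions, since each pair belongs to a non-collinear triple. With $d=p_2-p_1$, $Q=x-p_1$ and $\zeta_2-\zeta_1=\omega\times Q+v$,
$$h_{12}=(d\cdot\omega)|Q|^2-(d\cdot Q)(\omega\cdot Q)+Q\cdot(v\times d). \tag{14}$$
This polynomial vanishes on the line $p_1p_2$, and has degree exactly two if $\omega\ne0$.

Let $\omega_p$ be the rotational part of $\zeta_p$. We claim that no non-collinear triple has three distinct values of $\omega_p$. Otherwise, $h_{12},h_{23},h_{31}$ all have degree two, and there are two possibilities.

- *No open piece of $S$ is planar.* The three polynomials are then irreducible over $\mathbb R$. They vanish on a common surface, so they are proportional. Thus $h_{12}$ vanishes on the three sides of a triangle, and hence on its plane. This contradicts irreducibility.
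- *An open piece of $S$ lies in a plane $\nu_0\cdot Q=\rho$.* Here $\rho\ne0$ by (11). Since $h_{12}$ vanishes on this plane and for $Q\in\mathbb Rd$, it equals $(\nu_0\cdot Q-\rho)(\gamma_0\cdot Q)$ with $\gamma_0\cdot d=0$. The quadratic part of (14) has eigenvalues $d\cdot\omega$ and $(d\cdot\omega\pm|d||\omega|)/2$. A product of real linear forms cannot have two nonzero eigenvalues of the same sign, so $d\cdot\omega=0$. Comparing factors then gives $\nu_0\parallel d$. This cannot hold for all three sides of a triangle.

The claim follows. If $\omega_p$ were not constant, it would take three distinct values, because $K$ is connected. By the claim, the three positions would be collinear. A fourth position off their line would have a value different from at least two of them, again contradicting the claim.

So $\omega_p$ is constant. By (11), (13) and (14), each difference $\zeta_p-\zeta_{p'}$ is a constant vector parallel to $p-p'$. Summing around one non-collinear triple shows that its three proportionality factors agree. After subtracting a family $\eta+\lambda p$, one may assume $\zeta_1=\zeta_2=\zeta_3=0$. Every other $\zeta_p$ is parallel to all three vectors $p-p_i$, and is therefore zero.

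**Case 2: $K$ lies on a line.** Place the origin on $L$, so that the positions are $su$ with $s$ in an interval. For a rigid field $\eta$, let $A\eta$ and $B\eta$ be the tangential parts along $S$ of $x\times\eta$ and $u\times\eta$.

By (12), $\tau\cdot((x-su)\times\zeta_s)$ is affine in $s$ at each point of $Y$. Applying (3) to second divided differences in $s$ gives
$$(A-sB)\zeta_s=W_0+sW_1 \tag{15}$$
for fixed $W_0,W_1$ in the finite-dimensional space $\operatorname{ran}A+\operatorname{ran}B$.

Suppose that $(S,K)$ is not critical. Then $A-sB$ is injective on complex rigid fields for every $s\in\mathbb C$. Indeed, if $\eta\neq0$ is in its kernel, Lemma 3(a) shows that $(x-su)\times\eta$ is a nonzero multiple of $\nu$ on a dense set. Hence
$$\nu\cdot(x-su)=0,\qquad\nu\cdot\eta=0\qquad\text{on }S.$$
For non-real $s$, this gives $\nu\cdot u=\nu\cdot x=0$, against (11). For real $s$, the real or imaginary part of $\eta$ gives (C1).

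By Cramer's rule, $\zeta_s$ agrees with a rational function of $s$ outside a finite set, and that function satisfies (15) identically. At a pole, its leading Laurent coefficient would lie in the kernel of $A-sB$. There are therefore no poles, and by continuity $\zeta_s=\sum_{j=0}^Ns^j\eta_j$ on the whole interval.

If $N\ge1$ and $\eta_N\ne0$, the coefficient of $s^{N+1}$ in (15) gives $B\eta_N=0$. Since (C2) fails, $\eta_N=\lambda u$ with $\lambda\ne0$. If $N\ge2$, the coefficient of $s^N$ gives $A\eta_N=B\eta_{N-1}$. This says that $u\times(\lambda x+\eta_{N-1})$ is normal to $S$, which is (C2). Hence $\zeta_s=\eta_0+\lambda su$, and (a) is proved.

For (b), assume first (C1), with tangent rigid field $\eta\neq0$, and place the origin at $a$. Then $A\eta=0$, and $s\ne0$ on $K$ by (11). Take
$$\zeta_s=\eta/s,\qquad\text{so that}\qquad(A-sB)\zeta_s=-B\eta .$$
Under (C2), with $\sigma=\lambda x+\eta$, take
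$$\zeta_s=s\eta+\lambda s^2u,\qquad\text{so that}\qquad(A-sB)\zeta_s=sA\eta .$$
Neither family has the form in (a). In both cases, $\det(\tau,x-su,\zeta_s)$ is affine in $s$ on $S$, and on its closure by continuity. Equation (12) then prescribes only the two numbers $\delta\cdot(\tau\times x)$ and $\delta\cdot(\tau\times u)$. At a point with parallax, these two vectors are independent. There is thus a unique solution $\delta\perp\tau$, and it is continuous in $x$. ∎

**Remark 1.** Connectedness of $K$ cannot simply be dropped. If $K$ consists of two positions, then (12) is solvable at every point with parallax for arbitrary $\zeta_1,\zeta_2$.

### 4.2 The critical surfaces

**Proposition 2.** *A connected patch $S$ satisfies (C1) or (C2) for a line $L$ if and only if it is contained in one of the following:*

1. *a plane;*
2. *a cone of revolution with apex on $L$;*
3. *a circular cylinder with rulings parallel to $L$;*
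4. *a cylinder with rulings parallel to $L$ whose normal section is a logarithmic spiral.*

*Proof.* The cones, and the planes that meet $L$, satisfy (C1). On the other listed surfaces, both $u$ and a translation, rotation or spiral field are tangent, which gives (C2).

Conversely, assume (C1), with $a=0$ and tangent field $\eta=\omega\times x+v$. The Lie bracket of $x$ and $\eta$ is tangent, so $v$ is tangent. If $v\ne0$, then $\nu\parallel x\times v$ on a dense open set. This direction is constant along both $x$ and $v$, so $\nu$ is constant and $S$ is planar. If $v=0$, the fields $x$ and $\omega\times x$ span the tangent planes off the axis, and both annihilate $\omega\cdot x/|x|$. This function is then constant on $S\setminus\{0\}$, giving a cone of revolution or a plane.

Now assume (C2), with $\sigma=\lambda x+\omega\times x+v$. The affine field $u\times\sigma$ is not identically zero, because $\lambda I_3+\omega_\times$ cannot have rank one.

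Suppose that this field vanishes on an open piece of $S$. Its linear part then has rank one, which forces $\lambda=0$ and $\omega\cdot u=0$. The linear part is $\omega u^\top$, so the zero set is a plane orthogonal to $u$. Off that plane, $\nu\cdot u=0$. The continuous function $|\nu\cdot u|$ thus takes only the values $0$ and $1$ on a dense subset of $S$. It is identically $1$, and $S$ is planar.

Otherwise, $u$ and $\sigma$ are tangent everywhere, and their bracket shows that $\omega\times u$ is tangent. If $\omega\times u\ne0$, then $S$ is planar. If $\omega=0$, the direction of $u\times\sigma$ is constant along $u$ and $\sigma$, and $S$ is again planar.

In the remaining case, $\omega$ is a nonzero multiple of $u$. After moving the origin and subtracting a multiple of $u$, one has $\sigma=\lambda x+\omega\times x$. The patch cannot meet the axis $\mathbb Ru$: its tangent plane there would contain $u$ and be invariant under $\lambda I_3+\omega_\times$, which is impossible. Off the axis, $u$ and $\sigma$ generate a foliation by cylinders, over circles if $\lambda=0$ and over logarithmic spirals otherwise. The connected patch $S$ lies in one leaf. ∎

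**Remark 2.** The cylinders can be checked directly. For a camera at height $s$ on the axis of cylindrical coordinates, a curve $(r(\vartheta),\vartheta,z(\vartheta))$ appears as the graph of $(z-s)/r$, which is affine in $s$. Roll the camera by $\varepsilon s$ and advance it by $\varepsilon\lambda s^2$. To first order, the graph changes by
$$\varepsilon s\,(z/r)'-\varepsilon s^2\big((1/r)'+\lambda/r\big).$$
Moving the curve can absorb this change exactly when it is affine in $s$, that is, when $r$ is proportional to $\exp(\lambda\vartheta)$.

### 4.3 Explicit convergence conditions

As in [3], consider first a region that stays in view.

**Theorem 3.** *Let Assumption 1 hold with $w\equiv1$. Let $S$ be a connected patch such that $\mathcal X\subset\overline S$ and $\mathcal X\cap S$ is rich in $S$. Suppose that $S$ is seen transversally from the closure of the camera path, and fix $\kappa>0$. Then the observer (4) is locally exponentially convergent for all sufficiently large $k$ if and only if there is $T$ such that, in every $T$-window,*

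*(i) every point of $\mathcal X$ has parallax, and*

*(ii) the camera positions do not lie on a line for which $S$ is contained in one of the four surfaces of Proposition 2.*

*Proof.* By Lemma 3(b), $G$ is positive definite at each point of the compact closure of the path. Assumption 2 therefore holds. The same lemma shows that the fields $\zeta_t$ of a flex depend on $t$ only through $p(t)$. The positions in a window form a connected set, which has more than one point under (i). By Lemma 1, Theorem 2 and Proposition 2, the window is rigid exactly when (i) and (ii) hold. Apply Theorem 1. ∎

Both conditions hold if the covariance of $p$ over intervals of length $T$ is uniformly positive definite, since no window is then planar. Such motion gives local exponential convergence for every shape in Theorem 3.

The next result allows points to leave the field of view or to be occluded. No point needs to remain visible.

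**Theorem 4.** *Let Assumption 1 hold, let $c$ be generic, and let $\mathcal X$ be the closure of a patch, which need not be connected. Suppose that, for some $T$, every $T$-window has the following properties.*

*(i) Some point is visible at each time, and every point has parallax.*

*(ii) The position is not constant on any time interval.*

*(iii) Either the path is not straight on any time interval, or no patch inside $\mathcal X$ lies on a surface of the four types in Proposition 2.*

*Then, for every $\kappa>0$ and all sufficiently large $k$, the observer (4) is locally exponentially convergent.*

*Proof.* Each time in a window has a neighbourhood throughout which some connected patch $S\subset\mathcal X$ is visible. This patch is rich in itself. Lemma 3(b) gives $G>0$, and compactness of the set of windows gives Assumption 2.

By (ii), (iii), Proposition 2 and Theorem 2, any flex has $\zeta_t=\eta+\lambda p(t)$ on each such neighbourhood. Where two neighbourhoods overlap, $p$ is not constant, so they have the same $(\eta,\lambda)$. One pair therefore serves for the whole window. The window is rigid by Lemma 1, and Theorem 1 applies. ∎

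**Remark 3.** The obstruction in a critical configuration lies in the data. By Theorem 2(b), a change of size $\varepsilon$ in the map and poses, transverse to the exact reconstructions, leaves an intensity error of only $O(\varepsilon^2)$ on any compact set of points with parallax. For a plane, the fields $\zeta_s$ can be chosen to be translations, so a gyroscope does not remove the obstruction. In the straight flight over a plane simulated in [3], the planarity built into the homography model thus supplies first-order information that these intensities lack.

## 5 Conclusion

This paper analysed a direct observer for the joint estimation of camera pose and dense shape from a monocular image stream. For nondegenerate views and large tracking gain, local exponential convergence is equivalent to persistent rigidity. For a connected, fully visible and richly textured surface mapped with parallax, rigidity fails only under straight motion, and only for planes and suitably placed cones of revolution, circular cylinders and logarithmic spiral cylinders. The results are local and assume noise-free images with given visibility. Initialisation, noise and points with zero brightness gradient are not covered.
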